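# Under Batch Normalization, Mini-Batch SGD Unlearns the Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Beneventano, Pinto and Poggio found that mini-batch SGD shrinks the first-layer weights of irrelevant inputs, while full-batch GD needs weight decay to do so. We show that one batch normalization layer reverses this effect, already for linear networks on Gaussian data. With a small weight decay, GD removes the irrelevant weights. From the same initialization, SGD spreads the first layer over all $d$ inputs, until the $r$ relevant ones carry a share of only about $(r+2)/(d+2)$. This happens with or without weight decay, and even if the irrelevant weights start at an arbitrarily small scale $\varepsilon$. It takes $O(\frac b\eta\log\frac1\varepsilon)$ steps for batch size $b$ and step size $\eta$. We also prove a lower bound for every depth and activation: a batch-normalized first layer of rank $k$ forces an excess training loss of order $1/(bk)$, and this order is attained.

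## 1 Introduction

### 1.1 The problem

The support of a target function is the set of inputs on which it depends. A network *identifies the support in the first layer* if the columns of its first weight matrix vanish on all other inputs. Beneventano, Pinto and Poggio [1] attribute this to the implicit regularization of mini-batch SGD, and they suggest that smaller batches give more interpretable first layers. Their theory mainly concerns linear networks, but they are motivated by the MLP blocks of practical architectures.

Such blocks often contain batch normalization (BN) [2]. At test time BN is an affine map, so it does not enlarge the function class. We ask whether the conclusions of [1] can be extended to networks that contain it.

### 1.2 Our contribution

They cannot. On the Gaussian linear task used in [1], mini-batch SGD drives a batch-normalized first layer away from the support, at a rate that increases as the batch shrinks.

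**Theoretical contributions.** Proposition 1 shows that the shrinking factor of [1, Theorem 1] becomes a growth factor $1+\Theta(\eta/b)$. Proposition 2 shows that GD with weight decay still identifies the support. Our main result, Theorem 1, determines where SGD goes instead. It rests on Theorem 2, a global convergence result at finite width whose constants do not depend on the dimension. Theorem 3 gives the tight trade-off between rank and loss. Corollary 1 shows that identifying the support is suboptimal for every non-constant Lipschitz target, once there are enough irrelevant inputs. All proofs are in the appendix.

### 1.3 Background

**SGD simplifies networks without normalization.** Besides [1], gradient noise is known to attract training to small subnetworks [3], to balance layers [4], and to shrink first-layer neurons [5]. Our result is consistent with these works, because the mechanism we study needs batch statistics.

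**Batch statistics change the objective.** Luo et al. [6] approximate the effect of BN by a penalty of order $1/b$. They observe that this penalty discourages correlations between neurons, which is the closest earlier idea to ours. Wu, Yun and Sra [7] prove convergence to a distorted optimum when BN acts on fixed inputs, with no trainable layer below it. The analyses in [8, 9] train the weights below BN, but with full batches. Daneshmand et al. [10] prove that BN prevents rank collapse at random initialization. To our knowledge, no earlier work determines the first layer that mini-batch training selects below BN.

**Tools.** Our kernel is the one in the generalized Grothendieck identity [11]. Panigrahy et al. [12] used the Laplacian of a kernel energy to exclude local minima. Tsipory et al. [13] derive global convergence from the second law of thermodynamics, for dynamics with injected Gaussian noise. We work in the mean-field scaling [14] and apply Liouville's formula to a noiseless flow of finite width.

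## 2 Growth of the irrelevant weights in the first layer

**Data.** Let $x\sim\mathcal N(0,I_d)$ and $y=\beta\cdot x+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2)$ and $\sigma\ge0$. The unit vector $\beta$ is supported on the first $r<d$ coordinates, which we call relevant.

**Model.** A batch is a pair $X\in\mathbb R^{b\times d}$, $y\in\mathbb R^b$. We assume $b\ge8$ throughout. Let $\Pi$ be the projection that subtracts the mean of a vector in $\mathbb R^b$. The first layer $W$ has rows $w_1,\dots,w_m$, and the outputs on the batch are
$$
\hat y=\frac1m\sum_{i=1}^m a_i\,\mathrm{BN}(Xw_i),\qquad \mathrm{BN}(z)=\sqrt b\,\frac{\Pi z}{|\Pi z|}. \tag{1}
$$
Write
$$
u_i=\frac{w_i}{|w_i|},\qquad M=\frac1m\sum_i a_iu_i,\qquad A=\frac1m\sum_i a_i^2 .
$$
At test time BN uses population statistics, and the network computes $x\mapsto M\cdot x$. Merging BN and the gains $a_i$ into $W$ gives the *folded first layer* $\widetilde W$, with rows $a_iu_i$.

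**Training.** Each step subtracts from $(a,W)$ the gradient of $\frac1{2b}|\hat y-y|^2+\frac\lambda2A$, multiplied by $\eta m$. By scale invariance, this is the ordinary update with step $\eta/m$ for the network $\sum_i a_i'\,\mathrm{BN}(Xw_i')$, where $(a',W')=(a,W)/m$.

SGD draws a fresh batch at each step. GD uses as its batch any fixed dataset with input mean $0$, input covariance $I_d$ and $\mathbb E_{\mathcal D}[yx]=\beta$. Such a dataset satisfies Assumption 1 of [1].

**Initialization.** Fix $\varepsilon\in(0,1]$ and put $L=1+\log(1/\varepsilon)$. Independently, each $a_i$ is uniform on $[-1,1]$, and each $w_i$ is drawn from $\mathcal N(0,\mathrm{diag}(I_r,\varepsilon^2I_{d-r}))$ and scaled to unit length. The case $\varepsilon=1$ is the usual isotropic initialization. As $\varepsilon\to0$, the network is given the support in advance.

We first look at one step near a network that has identified the support. Let $\kappa=\mathbb E\chi_{b-1}/\sqrt b$, where $\chi_n$ is the norm of a standard Gaussian vector in $\mathbb R^n$. Then $3/4\le\kappa^2\le1$.

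**Proposition 1.** *Let $\lambda=0$, $a_i=\kappa$ and $w_i=\beta+v_i$, with $v_i\perp\beta$ and $\sum_iv_i=0$. In expectation, one step of SGD acts as*
$$
v_i\ \leftarrow\ \Big(1+\frac{\eta\,\kappa^2}{b-3}\Big)v_i+O\big(\eta\max_j|v_j|^2\big).
$$

The growth is of order $\eta/b$, whereas the additional shrinking due to SGD in [1] is of order $\eta^2/b$.

## 3 Convergence: GD and SGD exchange roles

### 3.1 GD identifies the support

**Proposition 2.** *Let $\lambda>0$. For almost every initialization and all sufficiently small $\eta$, GD satisfies $a_iu_i\to\beta/(1+\lambda)$ for every $i$. The irrelevant columns of $W$ and $\widetilde W$ tend to zero exponentially fast.*

### 3.2 SGD spreads the first layer over all inputs

We summarize the first layer by a Gram matrix in which each neuron is weighted by its signed contribution to the signal:
$$
\Gamma=\sum_i\pi_i\,u_iu_i^\top,\qquad \pi_i=\frac{a_i\,\beta\cdot u_i}{\sum_ja_j\,\beta\cdot u_j}.
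$$
This matrix has trace one. If the first layer identifies the support, the whole trace lies in the relevant $r\times r$ block. In Proposition 2, $\Gamma\to\beta\beta^\top$.

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $0<\delta\le1/2$ and*
$$
T=bL\,\delta^{-C},\qquad m\ge T,\qquad 0\le\lambda\le1/T. \tag{2}
$$
*Put $N=\eta^{-3}$ if $\lambda>0$. If $\lambda=0$, put $N=T'/\eta$ for any fixed $T'>T$. For all sufficiently small $\eta$, with probability at least $1-C/m$, every SGD iterate with index in $[T/\eta,N]$ has these properties.*

1. *The weighted Gram matrix satisfies*
$$\Big\|\Gamma-\frac{I_d+2\beta\beta^\top}{d+2}\Big\|_F\le\delta .$$
2. *If $\delta$ is below a threshold $\delta_0(b,d)>0$, then $\frac1m\|\widetilde Wv\|_1\ge\frac12$ for every unit vector $v\perp\beta$.*
3. *If in addition $\lambda=1/T$, then $\frac1m|Wv|^2\ge\delta^C/L$ for every such $v$.*

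By part 1, the trace of the relevant block is within $\sqrt r\,\delta$ of $(r+2)/(d+2)$. By part 2, every irrelevant column of the folded layer has mean absolute entry at least $1/2$, however small $\varepsilon$ is. Part 3 shows that the raw weights grow too, and not only the gains. For small $\eta$, the horizon $\eta^{-3}$ is far beyond the time $b/\eta^2$ in which [1] has two-layer networks identify the support.

## 4 The reason is repulsion between neurons

### 4.1 The objective that SGD follows

Let $\mathcal L=\frac1{2b}\mathbb E|\hat y-y|^2$. Appendix A shows that
$$
\mathcal L=\frac{1+\sigma^2}2-\kappa\,\beta\cdot M+\frac1{2m^2}\sum_{i,j}a_ia_jK(u_i\cdot u_j), \tag{3}
$$
where $K(\rho)$ is the expected sample correlation of two Gaussians with correlation $\rho$. With population statistics, $K$ would be linear. With batch statistics,
$$
K=\sum_{l\text{ odd}}\omega_lP_l,\qquad \omega_l>0,
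$$
where $P_l$ is the Gegenbauer polynomial of degree $l$ for $S^{d-1}$, normalized by $P_l(1)=1$. Define
$$
\mathcal E_l=\frac{\omega_l}{m^2}\sum_{i,j}a_ia_jP_l(u_i\cdot u_j)\ge0,\qquad \mathcal E=\sum_{l\ge3}\mathcal E_l,\qquad M_*=\frac\kappa{\omega_1}\beta .
$$
Up to an additive constant, $\mathcal L+\frac\lambda2A$ equals
$$
g=h+\tfrac12\mathcal E+\tfrac\lambda2A,\qquad h=\tfrac{\omega_1}2|M-M_*|^2 .
$$

The term $h$ fits the target, and the term $\mathcal E$ pushes neurons apart. Parallel neurons make the same error when they estimate their variance from a batch. Neurons that also look at different irrelevant inputs make different errors, which partly average out.

### 4.2 The two phases of the dynamics

As $\eta\to0$, SGD follows the flow
$$
\dot a_i=-\Phi(u_i)-\lambda a_i,\qquad \dot u_i=-a_i\nabla\Phi(u_i),\qquad \Phi(u)=\frac1m\sum_ja_jK(u\cdot u_j)-\kappa\,\beta\cdot u, \tag{4}
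$$
where $\nabla$ is the gradient on the sphere.

**Theorem 2.** *Under (2), with probability at least $1-C/m$, the flow (4) satisfies $g(t)\le\delta^2/(200b)$ for all $t\ge T$.*

Since $g\ge0$, this is a global optimality guarantee.

**Phase 1: fitting the target.** In time $O(\log b)$, the objective falls to $O(1/b)$.

**Phase 2: leaving the support.** Up to controlled errors, the flow expands phase-space volume at rate at least $2(d+2)m\,\mathcal E$. The directions lie on a compact sphere, so only a limited amount of expansion is possible. This bounds $\int\mathcal E\,dt$ and forces $g$ to become small.

## 5 Practical implications

In Theorem 1, $M$ is close to $M_*$, a multiple of $\beta$. The trained function therefore almost ignores the irrelevant inputs, but only because large weights cancel across neurons. With $d=15$ and $r=5$, as in the experiments of [1], the irrelevant inputs receive about $10/17$ of the trace of $\Gamma$. Small-batch training thus does not justify reading feature relevance from the weights below a BN layer.

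## 6 Extensions: any depth, activation and target

A *BN network* is any measurable function of $\mathrm{BN}(Xw_1),\dots,\mathrm{BN}(Xw_m)$ with values in $\mathbb R^b$. This allows biases, any activations, any depth and further BN layers. Let $\mathcal L_0=\frac{\sigma^2}2+\frac1{2b}$ be the loss caused by label noise and by removing the batch mean.

**Theorem 3.** *Every BN network whose first layer has rank $k$ satisfies*
$$\mathcal L\ \ge\ \mathcal L_0+\frac1{5bk}.$$
*For each $2\le k\le d$, some network (1) of rank $k$ and width $2(k-1)$ satisfies $\mathcal L\le\mathcal L_0+\frac3{bk}$.*

Since $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$, ReLU networks of any depth attain the same upper bound at twice the width. A first layer that identifies the support has rank at most $r$. Its excess loss is therefore at least $d/(15r)$ times what is achievable, whatever the later layers do.

**Corollary 1.** *Let $y=F(x[{:}r])+\xi$, with $F$ Lipschitz and non-constant. There are $c,d_0>0$, depending only on $F$ and $b$, such that the following holds for $d\ge d_0$. Some BN network with two hidden ReLU layers has loss at least $c$ below that of every BN network that identifies the support in its first layer.*

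## 7 Conclusion

Support identification by SGD depends on the parametrization as well as on the optimizer. Below a BN layer, irrelevant inputs are useful because they stabilize the batch statistics, and SGD learns to use them. The results of [1] therefore do not extend to general MLP blocks with BN.

**Limitations.** We assume isotropic Gaussian inputs and fresh batches, and we omit the numerical stabilizer of BN. Weight decay acts only on the gains. The dynamical results concern the linear model (1), while Section 6 concerns the loss alone. The constant $C$ is large and not optimized, and the threshold on $\eta$ is not explicit. For $\lambda=0$ we control only $O(1/\eta)$ steps of SGD.

## References

[1] P. Beneventano, A. Pinto, T. Poggio. How neural networks learn the support is an implicit regularization effect of SGD. arXiv:2406.11110, 2024.

[2] S. Ioffe, C. Szegedy. Batch normalization: accelerating deep network training by reducing internal covariate shift. ICML, 2015.

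[3] F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023.

[4] L. Ziyin, M. Wang, H. Li, L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. arXiv:2402.07193, 2024.

[5] T. Zhang et al. On the learning dynamics of two-layer linear networks with label noise SGD. arXiv:2603.10397, 2026.

[6] P. Luo, X. Wang, W. Shao, Z. Peng. Towards understanding regularization in batch normalization. ICLR, 2019.

[7] D. X. Wu, C. Yun, S. Sra. On the training instability of shuffling SGD with batch normalization. arXiv:2302.12444, 2023.

[8] Y. Cao, D. Zou, Y. Li, Q. Gu. The implicit bias of batch normalization in linear models and two-layer linear convolutional neural networks. COLT, 2023.

[9] P. Gao, W. Fang, Y. Zheng, D. Zou. A mechanism study of delayed loss spikes in batch-normalized linear models. arXiv:2604.16809, 2026.

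[10] H. Daneshmand, J. Kohler, F. Bach, T. Hofmann, A. Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. arXiv:2003.01652, 2020.

[11] J. Briët, F. M. de Oliveira Filho, F. Vallentin. Grothendieck inequalities for semidefinite programs with rank constraint. Theory of Computing 10, 2014.

[12] R. Panigrahy, A. Rahimi, S. Sachdeva, Q. Zhang. Convergence results for neural networks via electrodynamics. ITCS, 2018.

[13] M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.

[14] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

[15] J. D. Lee et al. First-order methods almost always avoid strict saddle points. Mathematical Programming 176, 2019.

[16] S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019.

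[17] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. Duke Mathematical Journal 84, 1996.

## Appendix A. The expected batch loss

Let $n=b-1\ge7$. In an orthonormal basis of the range of $\Pi$, the matrix $\Pi X$ is a standard Gaussian matrix $Z\in\mathbb R^{n\times d}$, independent of the batch mean. Put $\gamma=(\mathbb E\chi_n)^2/n$. The identity of [11] states that, for unit vectors $u,v$,
$$
\mathbb E\frac{Zu\cdot Zv}{|Zu||Zv|}=K(u\cdot v),\qquad K(\rho)=\gamma\rho\;{}_2F_1\big(\tfrac12,\tfrac12;\tfrac n2+1;\rho^2\big)=\sum_{j\ge0}\gamma_j\rho^{2j+1}.
$$
Also $\mathbb E[Zu\cdot Z\beta/|Zu|]=(u\cdot\beta)\,\mathbb E\chi_n$. Expanding the square in $\mathcal L$ gives (3).

The coefficients satisfy $0<\gamma_j=O(j^{-n/2-1})$, so the series converges in $C^3[-1,1]$. Gauss's summation formula gives
$$K(1)=1,\qquad K'(1)=1+\frac1{n-2}.$$
The Gaussian Poincaré inequality gives $\operatorname{Var}\chi_n\le1$, so $\gamma\ge1-1/n$. Hence $\kappa^2=\gamma n/b\ge3/4$ and $\gamma_1=\frac\gamma{2(n+2)}\ge\frac1{3b}$.

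Each odd monomial is a convex combination of odd $P_l$, with positive weight on its own degree. In particular, $\rho^3=\frac3{d+2}P_1+\frac{d-1}{d+2}P_3$. Thus $\omega_l>0$ for odd $l$, and
$$
\tfrac34\le\kappa^2\le\gamma\le\omega_1\le1,\qquad \omega_3\ge\frac{d-1}{d+2}\cdot\frac1{3b}. \tag{5}
$$
The kernel $H(\rho)=K(\rho)-\omega_1\rho$ is positive semidefinite on the sphere, and $H(1),H'(1)\le\frac1{n-2}+\frac1n\le\frac3b$.

## Appendix B. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $v=\max_j|v_j|$. Up to $O(v^2)$, we have $|w_i|=1$, $u_i\cdot u_j=1$ and $\frac1m\sum_ju_j=\beta$. The Euclidean gradient of $\Phi$ at $u_i$ is therefore $\kappa(K'(1)-1)\beta+O(v^2)$. The projection of $\beta$ onto $u_i^\perp$ is $-v_i+O(v^2)$. The expected step is $-\eta a_i\nabla\Phi(u_i)/|w_i|$, and $K'(1)-1=1/(b-3)$. ∎

**Proof of Proposition 2.** On the full dataset $\mathrm{BN}(Xw_i)=Xu_i$. Up to a constant, the objective is $G=\frac12|M-\beta|^2+\frac\lambda2A$. It is analytic and has compact sublevel sets in $(a,u)$, so its gradient flow converges by Łojasiewicz's theorem. For almost every initialization the limit is not a strict saddle, by [15] applied to the time-one map.

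At a critical point, put $p=M-\beta$. Then
$$\lambda a_i=-p\cdot u_i,\qquad a_i\big(p-(p\cdot u_i)u_i\big)=0.$$
We have $p\ne0$, since otherwise $a=0$ and $p=-\beta$.

If some $a_i=0$, then $u_i\perp p$. Consider the Hessian in $a_i$ and the rotation of $u_i$ towards $p$. It has a zero diagonal entry and off-diagonal entry $|p|/m$, so the point is a strict saddle. Otherwise $a_iu_i=-p/\lambda$ for all $i$, which gives $a_iu_i=\beta/(1+\lambda)$. Near such a point the vectors $a_iu_i$ are coordinates in which $G$ is strongly convex.

For small $\eta$, GD follows the flow into a small neighborhood of this limit. There, while $1\le|w_i|\le2$, the excess of $G$ contracts by a factor $1-c\eta$ per step. Each update of $w_i$ is orthogonal to $w_i$. Hence $|w_i|^2$ increases by a total of $O(\eta)$, and the norm condition always holds. ∎

## Appendix C. Proof of Theorem 2

All constants in this appendix are universal.

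Give $(\mathbb R\times S^{d-1})^m$ the metric $\frac1m\sum_i(da_i^2+|du_i|^2)$. Then (4) is the gradient flow of $g$. Let $s(t)$ be its speed, and put $R(t)=2+\int_0^ts$. We have
$$
\dot g=-s^2,\qquad 1+\sqrt A\le R\le2+\sqrt{t\,g(0)},
$$
so the flow exists for all $t\ge0$. Put
$$p=\omega_1(M-M_*),\qquad S=\frac1m\sum_i\min(1,a_i^2).$$

### C.1 Phase 1

**Lemma 1.** *There are constants $c_*,C_0>0$ such that, with probability $1-O(1/m)$, some time $t_1\le C_0\log b$ satisfies $g(t_1)\le C_0/b$ and $R(t_1)\le C_0$. Moreover, $|M|\ge c_*$ and $|M-M_*|\le2$ for all $t\ge t_1$.*

*Proof.* The gradient of $h$ has components $\big(p\cdot u_i,\ a_i(p-(p\cdot u_i)u_i)\big)$. Its norm is at least $|p|\sqrt S\ge\sqrt{hS}$.

Let $\Xi$ be a Hilbert-space feature map for $H$, so that $\sqrt{\mathcal E}=|\frac1m\sum_ia_i\Xi(u_i)|$. The map $\Xi$ has norm $\sqrt{H(1)}$ and geodesic Lipschitz constant $\sqrt{H'(1)}$. Hence $\mathcal E\le3A/b$, and $\sqrt{\mathcal E}$ has local Lipschitz constant at most $R\sqrt{3/b}$. It follows that
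$$
s\ \ge\ \sqrt{hS}-R\sqrt{3\mathcal E/b}-\lambda R. \tag{6}
$$
Also, $M$ and $\sqrt{\mathcal E}$ move at speed at most $Rs$, and $\sqrt S$ at speed at most $s$.

*Leaving the zero predictor.* Let $\zeta=10^{-3}$. For $C$ large, (2) gives $\lambda\le\min(\zeta^2,1/b)$. At initialization, $\mathbb E[\omega_1|M|^2+\mathcal E]=\frac1{3m}$ and $\mathbb ES=\frac13$. By the Markov and Chebyshev inequalities, with probability $1-O(1/m)$ we start with $|M|,\sqrt{\mathcal E}\le\zeta^2$ and $S\ge\frac14$.

Let $h_0=\kappa^2/(2\omega_1)\in[\frac38,\frac12]$ be the value of $h$ at $M=0$. Then $h\ge h_0-|M|$ always, and $g(0)\le h_0+2\zeta^2$. While $R\le2+\zeta$, we have $|M|,\sqrt{\mathcal E}\le4\zeta$ and $\sqrt S\ge\frac12-\zeta$, so (6) gives $s\ge\frac14$.

Thus $R$ reaches $2+\zeta$ at a time $t_0\le4\zeta$, and by then $g$ has fallen by at least $\zeta/4$. For $t\ge t_0$ we get $h\le g\le h_0-\zeta/5$. This implies $|M|\ge c_*:=\zeta/5$ and $|M-M_*|\le2$.

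*Fitting the target.* By Cauchy–Schwarz,
$$|M|\le\frac1m\sum_i|a_i|\le\sqrt{S(1+A)}\le R\sqrt S.$$
For $t\ge t_0$ we therefore have
$$s\ge c_*\sqrt h/R-4R^2/b,\qquad h\ge g-2R^2/b.$$
Let $t_1$ be the first time $t\ge t_0$ at which $g\le256R^6/(c_*^2b)$. On $[t_0,t_1)$ these inequalities give $s\ge c_*\sqrt g/(2R)$, and so
$$
-\frac d{dt}\sqrt g=\frac{s^2}{2\sqrt g}\ge\frac{c_*}4\,\frac d{dt}\log R .
$$
Since $g(t_0)\le1$, we get $R\le3e^{4/c_*}$ on this interval. Hence $\dot g\le-cg$ there, which gives $t_1=O(\log b)$ and $g(t_1)=O(1/b)$. ∎

### C.2 Phase 2

Define
$$Q=\frac1m\sum_ia_i\Phi(u_i)=p\cdot M+\mathcal E.$$
By (4), $Q=-\frac1m\sum_ia_i\dot a_i-\lambda A$, so
$$
|Q|\le Rs+\lambda R^2. \tag{7}
$$

**Lemma 2.** *Fix $t\le T$. With probability at least $1-e^{-m}$,*
$$\int_0^t\mathcal E\ \le\ L+5R(t)^2.$$

*Proof.* Measure volume by Lebesgue measure on each $a_i$ and the uniform probability measure on each $u_i$. Let $D$ be the divergence of the vector field (4).

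*The divergence.* We have $\partial\dot a_i/\partial a_i=-\lambda-\frac1m$. The term $j=i$ of $\Phi$ contributes nothing to $\dot u_i$. The spherical Laplacian of $K(u\cdot v)$ in $u$, evaluated at $u=v$, is $-(d-1)K'(1)$. Hence
$$
\operatorname{div}_{u_i}\dot u_i=-a_i\Delta\Phi(u_i)-\frac{(d-1)K'(1)}m\,a_i^2 .
$$
Now use $\Delta P_l=-l(l+d-2)P_l$. This can be applied monomial by monomial, since the series of $K$ converges in $C^2$. We get
$$
-\frac1m\sum_ia_i\Delta\Phi(u_i)=(d-1)\,p\cdot M+\sum_{l\ge3}l(l+d-2)\,\mathcal E_l\ \ge\ (d-1)Q+2(d+2)\,\mathcal E .
$$
Combining these formulas with (7) and $K'(1)\le2$ gives
$$
\mathcal E\ \le\ \frac D{2(d+2)m}+Rs+2\Big(\lambda+\frac1m\Big)R^2. \tag{8}
$$

*The available volume.* Let $\Lambda=\mathrm{diag}(I_r,\varepsilon^2I_{d-r})$. The initial density of $u_i$ is $(\det\Lambda)^{-1/2}(u^\top\Lambda^{-1}u)^{-d/2}\le\varepsilon^{-d}$. The joint initial density is thus at most $\varepsilon^{-md}$.

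The time-$t$ map is injective, and by Liouville's formula its Jacobian is $\exp\int_0^tD$. The function $(2\pi)^{-m/2}e^{-mA/2}$ has integral one. A change of variables gives
$$
\mathbb E\Big[(2\pi)^{-m/2}\exp\Big(\int_0^tD-\frac m2A(t)\Big)\Big]\le\varepsilon^{-md}.
$$
By Markov's inequality, with probability at least $1-e^{-m}$,
$$\frac1m\int_0^tD\le d\log\frac1\varepsilon+2+\frac{A(t)}2.$$
Integrate (8), using $\int_0^tRs\le R(t)^2/2$ and $(\lambda+\frac1m)t\le2$. ∎

**From the repulsion to the whole objective.** Let $\Omega$ be skew-symmetric with operator norm at most one. The vector field $(0,\Omega u_i)_i$ has norm at most one and preserves $\mathcal E$ and $A$. The derivative of $g$ along it is $p\cdot\Omega M$, so $|p\cdot\Omega M|\le s$.

The vector $\Omega M$ can be any vector orthogonal to $M$ of length $|M|$. Therefore
$$|p|\,|M|\le|p\cdot M|+s\le|Q|+\mathcal E+s.$$
For $t\ge t_1$, Lemma 1 gives $|M|\ge c_*$ and $h=\frac12|p||M-M_*|\le|p|$. With (7), we get $g=O(\mathcal E+Rs+\lambda R^2)$.

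Integrate this over $[t_1,t]$ and use that $g$ is non-increasing. For any fixed $t\in[2C_0b,T]$, on the events of Lemmas 1 and 2,
$$
t\,g(t)\le C_1\big(L+R(t)^2\big), \tag{9}
$$
with a constant $C_1\ge1$.

**Closing the estimate.** Put
$$q=1-\frac1{32C_1},\qquad g_j=\frac{C_0}b\,q^j,\qquad T_j=8^jC_2\,bL,$$
where $C_2\ge2C_0$ is a large constant. Let $J$ be the first index with $g_J\le\delta^2/(200b)$. Then $J=O(\log\frac1\delta)$, so $T_J\le T$ when $C$ is large enough. Since $J\le m$, inequality (9) holds at all of $T_1,\dots,T_J$ with probability $1-O(1/m)$.

Let $\tau_j$ be the first time $t\ge t_1$ with $g\le g_j$. We show by induction that $\tau_j\le T_j$ for $j\le J$. For $j=0$, this is Lemma 1.

Suppose the claim holds below $j$, but $\tau_j>T_j$. For $1\le i\le j$, the interval $[\tau_{i-1},\min(\tau_i,T_j)]$ has length at most $T_i$. On it, $g$ falls by at most $g_{i-1}-g_i\le2(1-q)g_i$. The products $T_ig_i$ grow by a factor of at least four at each index. By Cauchy–Schwarz and $s^2=-\dot g$,
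$$
R(T_j)\le C_0+\sum_{i=1}^j\sqrt{2(1-q)T_ig_i}\le C_0+2\sqrt{2(1-q)T_jg_j}.
$$
Since $g(T_j)>g_j$, inequality (9) gives
$$T_jg_j\le C_1(L+2C_0^2)+\tfrac12T_jg_j.$$
But $T_jg_j\ge C_0C_2L$, which is a contradiction for $C_2$ large. Hence $g(T)\le g_J$, and Theorem 2 follows by monotonicity. ∎

## Appendix D. Proof of Theorem 1

### D.1 From the flow to SGD

We show that, with the stated probability,
$$
g\le\frac{\delta^2}{100b}\quad\text{at every step in }[T/\eta,N]. \tag{10}
$$
In this subsection, constants may depend on everything except $\eta$.

**Finite horizons.** Updates of $w_i$ are orthogonal to $w_i$, so $|w_i|\ge1$ throughout (see [16]). For bounded $a$, the batch gradient in $a$ has bounded moments of every order. The batch gradient in $w_i$ is $O\big((1+|y|)\|Z\|/|Zu_i|\big)$. Since $1/\chi_n$ has moments of every order below $n\ge7$, Hölder's inequality bounds the sixth moment of this gradient.

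The mean step is the gradient step for $g$, whose gradient is locally Lipschitz. Over $O(1/\eta)$ steps, stopped on leaving a compact set, the accumulated martingale error has second moment $O(\eta)$. By the Doob and Gronwall inequalities, SGD converges in probability to the flow, uniformly on bounded time intervals. The flow preserves $|w_i|=1$, so it is (4). With Theorem 2, this proves (10) for $\lambda=0$.

**The horizon $\eta^{-3}$.** Let $\lambda>0$, so that $g$ has compact sublevel sets in $(a,u)$.

The hypergeometric function in Appendix A is analytic on $[0,1)$. Near $z=1$ it has the form $f_1(z)+f_2(z)(1-z)^{n/2}$ with $f_1,f_2$ analytic, where the second term has an extra factor $\log(1-z)$ if $n$ is even. Thus $g$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. A definable $C^1$ function has finitely many critical values [17]. We can therefore choose
$$\frac{\delta^2}{200b}<g_-<g_+<\frac{\delta^2}{100b}$$
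so that the gradient of $g$ is bounded away from zero on $\{g_-\le g\le g_+\}$.

On the event of Theorem 2, except with probability $o(1)$, step $\lceil T/\eta\rceil$ has $g<g_-$ and all $|w_i|\le2$. Start there. Stop at step $\lfloor N\rfloor$, or earlier if $g\ge g_+$ or some $|w_i|^2\ge\eta^{-2/3}$.

Before stopping, the effective step $\eta/|w_i|^2$ of each $u_i$ lies in $[\eta^{5/3},\eta]$. The function $g$ is quadratic in $a$ with coefficients that are $C^3$ in $u$. Let $Y$ be its one-step increment. Conditionally on the past, Taylor's formula gives
$$
\mathbb EY\le-\eta^{5/3}\|\mathrm{grad}\,g\|^2+O(\eta^2),\qquad \mathbb EY^2=O(\eta^2),\qquad \mathbb EY^6=O(\eta^6).
$$
Put $z=(g-g_-)_+$. The expected increment of $z^6$ is at most
$$
-c\,\eta^{5/3}z^5+O(\eta^2z^4+\eta^6)\le O(\eta^{10/3}),
$$
where the last bound follows by maximizing over $z$. There are at most $\eta^{-3}$ steps, so Markov's inequality shows that we stop with $g\ge g_+$ with probability $O(\eta^{1/3})$.

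By orthogonality of the updates, the expected increment of $|w_i|^4$ is $O(\eta^2)$. So we stop with $|w_i|^4\ge\eta^{-4/3}$ with probability $O(\eta^{1/3})$ as well. This proves (10).

### D.2 From the objective to the first layer

**Part 1.** Let $\mathsf U=\frac1m\sum_ia_iu_i^{\otimes3}$, whose trace is $M$. Let $\mathsf U^0$ be its traceless part, so that
$$
\mathsf U(\beta,\cdot,\cdot)=\mathsf U^0(\beta,\cdot,\cdot)+\frac{(\beta\cdot M)I_d+\beta M^\top+M\beta^\top}{d+2}.
$$
By (5) and (10),
$$
\|\mathsf U^0\|_F^2=\|\mathsf U\|_F^2-\frac{3|M|^2}{d+2}=\frac{d-1}{d+2}\cdot\frac{\mathcal E_3}{\omega_3}\le6bg\le\frac{\delta^2}{16}.
$$
Also $|M-M_*|\le\delta/16$ and $|M_*|\ge\sqrt3/2$, so $\beta\cdot M\ge0.8$. Since $\Gamma=\mathsf U(\beta,\cdot,\cdot)/(\beta\cdot M)$, the error in part 1 is at most $(\delta/4+\delta/32)/0.8\le\delta$.

**Part 2.** For $u$ uniform on the sphere, $d\,\mathbb E|(v\cdot u)(\beta\cdot u)|=2/\pi>0.6$. By approximating the sign function, choose a polynomial $f$, depending only on $d$ and with $|f|\le1$ on $[-1,1]$, such that
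$$
\psi(u)=(v\cdot u)\,f\big((v\cdot u)(\beta\cdot u)\big)\quad\text{satisfies}\quad d\,\mathbb E[\psi(u)\,\beta\cdot u]\ge0.6 .
$$
The function $\psi$ is an odd polynomial, so it is a finite sum of spherical harmonics $\psi_l$ of odd degree. Its linear part satisfies $\psi_1(\beta)\ge0.6$.

By the addition theorem and $\omega_l>0$, we have $|\frac1m\sum_ia_i\psi_l(u_i)|=O_{b,d}(\sqrt{\mathcal E_l})$ for $l\ge3$. Since $|\psi(u)|\le|v\cdot u|$,
$$
\frac1m\|\widetilde Wv\|_1\ge\frac1m\sum_ia_i\psi(u_i)\ge0.6\,|M_*|-O_{b,d}(\sqrt g)\ge0.519-O_{b,d}(\delta).
$$
By rotation invariance the constants do not depend on $v$ or $\beta$. This proves part 2.

**Part 3.** If $\lambda=1/T$, then $A\le2gT\le L\delta^{-C}/4$. Part 2, Cauchy–Schwarz and $|w_i|\ge1$ give
$$\frac1m|Wv|^2\ge\frac1m\sum_i(u_i\cdot v)^2\ge\frac1{4A}\ge\frac{\delta^C}L. \qquad ∎$$

## Appendix E. Proofs of Theorem 3 and Corollary 1

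**Lower bound.** Let $P$ be the projection onto the row space of $W$. Write $ZP=\varrho\,\Theta$ with $\|\Theta\|_F=1$. Then $\varrho\sim\chi_{nk}$, and the output of the network is a function of $\Theta$ alone.

The variables $\varrho$, $\Theta$, $Z(I-P)$, the batch mean and the label noise are independent. Also $\mathbb E|\Theta\beta|^2=|P\beta|^2/k$. The error of the best predictor of $y$ from $\Theta$ therefore gives
$$
2b\,\mathcal L\ \ge\ b\sigma^2+1+n|(I-P)\beta|^2+\frac{\operatorname{Var}\varrho}k|P\beta|^2\ \ge\ 2b\,\mathcal L_0+\frac{\operatorname{Var}\varrho}k .
$$
We have $\operatorname{Cov}(\varrho,\varrho^2)=\mathbb E\varrho$ and $\operatorname{Var}\varrho^2=2nk$. By Cauchy–Schwarz,
$$2nk\operatorname{Var}\varrho\ge(\mathbb E\varrho)^2=nk-\operatorname{Var}\varrho.$$
Thus $\operatorname{Var}\varrho\ge\frac{nk}{2nk+1}>\frac25$, which proves the lower bound.

**Upper bound.** Take orthonormal vectors $v_1,\dots,v_{k-1}\perp\beta$. Use the $m=2(k-1)$ rows $t\beta\pm\sqrt{1-t^2}\,v_j$, all with gain $\kappa/(\gamma t)$. Then $M=\kappa\beta/\gamma$.

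Let $H_0(\rho)=K(\rho)-\gamma\rho$, an odd function that is $O(\rho^3)$ at zero. By (3),
$$
\mathcal L-\mathcal L_0=\frac{\kappa^2}{2m\gamma^2t^2}\Big[H_0(1)-H_0(1-2t^2)+(m-2)H_0(t^2)\Big]\ \xrightarrow[t\to0]{}\ \frac{nH_0'(1)}{2b\gamma(k-1)}.
$$
Since $nH_0'(1)\le\frac n{n-2}+1\le2.4$ and $\gamma\ge6/7$, the limit is at most $2.8/(bk)$. Any small enough $t>0$ works. ∎

**Proof of Corollary 1.** Let $\tilde x_1,\dots,\tilde x_b\in\mathbb R^r$ be the centered relevant inputs of the batch. Let $\tilde F$ be the convolution of $F$ with $\mathcal N(0,I_r/b)$. It is continuous. It is also non-constant, because Gaussian convolution fixes constants and is injective on tempered distributions.

Every BN network is a function of $\Pi X$, which is independent of the batch mean. Its loss is therefore a constant plus the excess
$$\frac1{2b}\sum_{\nu=1}^b\mathbb E\big(\hat y_\nu-\tilde F(\tilde x_\nu)\big)^2.$$

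If the first layer identifies the support, the output depends only on the direction $\Theta$ of the matrix $(\tilde x_\nu)_\nu$. The excess is then at least
$$2c:=\tfrac12\,\mathbb E\operatorname{Var}\big(\tilde F(\tilde x_1)\mid\Theta\big).$$
This is positive. Otherwise $\tilde F$ would be constant on almost every ray from the origin, and by continuity it would equal $\tilde F(0)$ everywhere.

Conversely, apply the upper bound of Theorem 3 with $k=d$, taking $\beta$ to be each of the first $r$ coordinate vectors in turn. This gives one hidden ReLU layer from which $\tilde x_\nu$ is recovered linearly, with mean squared error at most $6r/(bd)$.

By universal approximation, fix a one-hidden-layer ReLU network that approximates $\tilde F$ with mean squared error at most $c/2$ under the law of $\tilde x_1$. This network is Lipschitz and does not depend on $d$. Composing the two gives excess at most $c/2+O(1/d)$, which is at most $c$ for large $d$. ∎
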